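\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\toD}{\stackrel{\mathscr D}{\longrightarrow}}
\newcommand{\toP}{\stackrel{\mathbb P}{\longrightarrow}}
\newcommand{\hth}{\widehat{\bm\theta}}
\newcommand{\hal}{\widehat{\bm\alpha}}
\newcommand{\hC}{\widehat{\bm C}}
\newcommand{\hc}{\widehat{\bm c}}

\title{\bf Closed-form estimators for the bivariate and multivariate gamma distributions: Exact thresholds and limit laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
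\maketitle

\begin{abstract}
We determine the large sample behavior of the closed-form estimators that \cite{VS1,VS2} obtained from transformed likelihood equations, for McKay's bivariate gamma distribution and its extension to any dimension. Let $\kappa$ be the smallest shape parameter other than the first. For the transformations in use, consistency was known when $\kappa>1$ and asymptotic normality when $\kappa>2$. Under a nonsingularity condition, we give the limit law for every $\kappa>0$. It is normal at rate $\sqrt{n/\log n}$ when $\kappa=2$, and stable at rate $n^{1-1/\kappa}$ when $1<\kappa<2$. When $\kappa=1$ the estimators are still consistent, at rate $\log n$, and we characterize the transformations for which they are strongly consistent. When $\kappa<1$ they are inconsistent. For $\kappa>1$ the nonsingularity condition is shown to be necessary. As an application, we find all parameter values at which the estimators of \cite{Zhao2022} are consistent.
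\end{abstract}

\noindent{\small{\bfseries Keywords.} McKay's bivariate gamma distribution $\cdot$ Closed-form estimators $\cdot$ Stable laws $\cdot$ Strong consistency.}\\
{\small{\bfseries Mathematics Subject Classification (2020).} MSC 62F12 $\cdot$ MSC 62E20 $\cdot$ MSC 60F05.}

\tableofcontents

\section{Introduction}

The bivariate gamma distribution of \cite{McKay1934} describes the partial sums of two independent gamma variables with a common rate, and is used in hydrology \citep{Yue2001}. \cite{Mathai1992} studied the version with $p$ summands, which has shapes $\alpha_1,\ldots,\alpha_p$ and rate $\gamma$.

Since the maximum likelihood (ML) estimator is not explicit, several closed-form substitutes have been developed. \cite{Ye2017} obtained one for the univariate gamma law from the likelihood equations of a power-transformed model, and \cite{Zhao2022} carried this idea over to McKay's law. Other explicit estimators are due to \cite{Nawa2023} and \cite{OT2023}, and an efficient one-step estimator to \cite{Jang2023}. \cite{VS1} embedded the estimators of \cite{Zhao2022} in a class indexed by monotone transformations. Their Theorem 4.1 asserts strong consistency and asymptotic normality under a domination condition, provided that a certain covariance matrix exists. The strongest results we know for this class are in the revised version of that work \citep[Theorems 3.6 and 3.7, Remark 3.1]{VS2}, which treats all $p\geqslant2$ and adds a nonsingularity condition. With
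\[
\kappa\equiv\min\{\alpha_2,\ldots,\alpha_p\},
\]
its moment conditions, for the transformations considered there, require $\kappa>1$ for consistency and $\kappa>2$ for a limit law. Thus no limit law is available in two of the four scenarios simulated by \cite{VS1}, where $\kappa=1.5$ and $\kappa=1$.

In this paper we remove the restriction on $\kappa$, in every dimension. We do not use the domination condition. Our only assumption on the transformations is a moment condition which, for $\kappa>2$, follows from the existence of the covariance matrix above, and which the transformations proposed by \cite{VS1} for this class satisfy at every parameter value. At nonsingular points the results are as follows.

\begin{center}
\begin{tabular}{llll}
\toprule
Shapes & Consistency & Rate & Limit law\\
\midrule
$\kappa>2$ & strong (known) & $\sqrt n$ (known) & normal (known)\\
$\kappa=2$ & strong (known) & $\sqrt{n/\log n}$ & normal\\
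$1<\kappa<2$ & strong (known) & $n^{1-1/\kappa}$ & $\kappa$-stable\\
$\kappa=1$ & weak; exact criterion for strong & $\log n$ & $1$-stable, see Theorem \ref{th2}\\
$\kappa<1$ & fails & none & ratio of determinants\\
\bottomrule
\end{tabular}
\end{center}

The thresholds do not depend on the transformations, and they persist when the transformations are selected from a finite grid. We also prove inconsistency at every singular point with $\kappa\ne1$. Singular points with $\kappa=1$ can behave differently, and we treat them only for the estimators of \cite{Zhao2022}.

Some of the ingredients are classical. The estimating equations are Stein identities, as in \cite{Ebner2023}, and the role of boundary terms in such identities is familiar from score matching \citep{Hyv2007}. The values $1$ and $2$ also separate the regimes in ML estimation of an endpoint \citep{Smith1985}. Lemma \ref{lem1} is an instance of the stable central limit theorem for products of the type studied by \cite{Breiman1965}; we prove it in order to obtain the constants and the joint law. The use of rare large summands to rule out a strong law goes back at least to \cite{Chow1961}. For the random walks of Section \ref{sec5}, see also \cite{Kesten1970} and \cite{Berger2017}.

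Section \ref{sec2} writes the estimators as the solution of a linear system, and Section \ref{sec3} finds the limits of its coefficients. Section \ref{sec4} derives the limit laws. Section \ref{sec5} settles strong consistency at regular points with $\kappa=1$. Section \ref{sec6} applies the results to existing estimators, and Section \ref{sec7} concludes.

\section{A linear form of the transformed likelihood equations}\label{sec2}

Let $p\geqslant2$, let $Z_j\sim{\rm Gamma}(\alpha_j,\gamma)$, $j=1,\ldots,p$, be independent, and put $X_j=Z_1+\cdots+Z_j$ and $\sigma=\alpha_1+\cdots+\alpha_p$. The density of $(X_1,\ldots,X_p)^\top$ is
\[
f(\bm x)={\gamma^\sigma\exp(-\gamma x_p)\over\prod_{j=1}^p\Gamma(\alpha_j)}\prod_{j=1}^p(x_j-x_{j-1})^{\alpha_j-1},
\quad 0=x_0<x_1<\cdots<x_p.
\]
We write $\bm\alpha=(\alpha_1,\ldots,\alpha_p)^\top$ and $\bm\theta=(\bm\alpha^\top,\gamma)^\top$. McKay's law is the case $p=2$, $(\alpha_1,\alpha_2)=(\alpha,\beta)$. A bar denotes the average over $n$ independent observations from $f$. The canonical basis of $\mathbb R^p$ is $\bm e_1,\ldots,\bm e_p$, and $\bm 1=\sum_j\bm e_j$.

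For each $j$, let $g_j:D_j\to(0,\infty)$ be a twice differentiable bijection, defined on an open interval $D_j\subset(0,\infty)$, whose derivative does not vanish. Set
\[
a_j(x)\equiv g_j'(u)\,u\log u,\quad u=g_j^{-1}(x),
\qquad\text{so that}\qquad
a_j'(x)=1+\log u+{g_j''(u)\,u\log u\over g_j'(u)}.
\]
The function $a_j$ changes sign if $1\in D_j$, and has no zero otherwise. Define
\[
\bm B\equiv\sum_{j=1}^pa_j'(X_j)\bm e_j,\qquad
\bm W_1\equiv{a_1(X_1)\over Z_1}\bm e_1,\qquad
\bm W_j\equiv{a_j(X_j)\bm e_j-a_{j-1}(X_{j-1})\bm e_{j-1}\over Z_j},\quad j\geqslant2.
\]
\cite{VS1,VS2} form the likelihood of the variables $[g_j^{-1}(X_j)]^{1/q_j}$ and keep the equations for $q_1,\ldots,q_p$ and $\gamma$. In our notation these are
\begin{equation}\label{lik}
\overline{\bm B}+\sum_{j=1}^p(\widehat\alpha_j-1)\overline{\bm W}_j-\widehat\gamma\,\overline{a_p(X_p)}\,\bm e_p=\bm 0,
\qquad
\widehat\gamma={\bm 1^\top\hal\over\overline X_p}.
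\end{equation}
Put
\[
\widehat\tau\equiv\overline{a_p(X_p)}/\overline X_p,\qquad
\hc\equiv\overline{\bm B}-p\widehat\tau\bm e_p,\qquad
\hC_j\equiv\overline{\bm W}_j-\widehat\tau\bm e_p,
\]
and let $\hC$ be the matrix with columns $\hC_j$. Eliminating $\widehat\gamma$ from \eqref{lik} leaves
\begin{equation}\label{sys}
\hc+\hC(\hal-\bm 1)=\bm 0.
\end{equation}
This defines $\hth=(\hal^\top,\widehat\gamma)^\top$ when $\det\hC\ne0$. It agrees with the formulas of \cite{VS1,VS2} whenever their denominators are nonzero. When $\det\hC=0$ the estimator is undefined, and we set $\|\hth-\bm\theta\|=\infty$.

For $j\geqslant2$ we isolate the singular part of $\bm W_j$. Let
\[
\bm v_j(x)\equiv a_j(x)\bm e_j-a_{j-1}(x)\bm e_{j-1},\qquad
\bm V_j\equiv\bm v_j(X_{j-1}),\qquad
R_j\equiv{a_j(X_j)-a_j(X_{j-1})\over Z_j}.
\]
Then
\begin{equation}\label{split}
\bm W_j={\bm V_j/Z_j}+R_j\bm e_j,\qquad\text{with $\bm V_j$ independent of $Z_j$.}
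\end{equation}
We write $\bm Q_j\equiv\overline{\bm V_j/Z_j}$, $\mathcal L_j\equiv{\rm span}\{\bm v_j(x):x>0\}$ and $\mathcal H\equiv\{j\geqslant2:\alpha_j\leqslant2\}$. The following condition is assumed throughout.

\begin{itemize}
\item[(A)] The variables $\bm B$, $a_p(X_p)$, $\bm W_j$ for $j\notin\mathcal H$, and $\bm V_j$, $R_j$ for $j\in\mathcal H$, are square integrable.
\end{itemize}

Under (A), $\widehat\tau$ and $\hc$ converge almost surely, with errors $O_\Prob(n^{-1/2})$, to
\[
\tau\equiv\gamma\E[a_p(X_p)]/\sigma
\qquad\text{and}\qquad
\bm c\equiv\E[\bm B]-p\tau\bm e_p.
\]

\begin{remark}
If $\kappa>2$, then $\mathcal H$ is empty and (A) follows from the existence of the covariance matrix assumed by \cite{VS1,VS2}. Moreover, (A) holds for every $\bm\theta$ if $a_j(0+)=0$ and $|a_j'(x)|\leqslant M(1+\log^2x)$ for all $j$ and $x$. Indeed, $|a_j(x)|/x$ is then at most a multiple of $1+\log^2x$, the mean value theorem gives $|R_j|\leqslant M(1+\log^2X_{j-1}+\log^2X_j)$, and $\E[Z_j^{-2}]<\infty$ when $\alpha_j>2$. This covers $g_j(u)=u$, used by \cite{Zhao2022}, and $g_j(u)=\exp(ru)-1$, proposed by \cite{VS1}, for which
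\[
a_j(x)=x\log x
\qquad\text{and}\qquad
a_j(x)=(x+1)\log(x+1)\log\left({\log(x+1)\over r}\right),
\]
respectively.
\end{remark}

\section{Limits of the coefficients}\label{sec3}

\subsection{Obtaining the stable limits}

For $j\in\mathcal H$, let $r_{nj}\equiv n/b_{nj}$, where
\[
b_{nj}\equiv\begin{cases}n^{1/\alpha_j},&\alpha_j<2,\\ \sqrt{n\log n},&\alpha_j=2,\end{cases}
\qquad\text{and let}\qquad
\bm\mu_{nj}\equiv\begin{cases}\bm 0,&\alpha_j<1,\\ \gamma\E[\bm V_j]\log n,&\alpha_j=1,\\ \gamma\E[\bm V_j]/(\alpha_j-1),&\alpha_j>1.\end{cases}
\]
In the last case $\bm\mu_{nj}=\E[\bm V_j/Z_j]$. For $\bm t\in\mathbb R^p$ and $\zeta=-{\rm i}\gamma\bm t^\top\bm V_j$, define
\begin{equation}\label{Lambda}
\Lambda_j(\bm t)\equiv\begin{cases}
\Gamma(-\alpha_j)\E[\zeta^{\alpha_j}]/\Gamma(\alpha_j),&\alpha_j\ne1,2,\\
\E[\zeta(\log\zeta+2\gamma_{\rm E}-1)],&\alpha_j=1,\\
\E[\zeta^2]/4,&\alpha_j=2.
\end{cases}
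\end{equation}
Here $\gamma_{\rm E}$ is Euler's constant, branches are principal, and $0\log0=0$.

If $Z\sim{\rm Gamma}(\alpha,\gamma)$ and ${\rm Re}\,z\geqslant0$, then
\[
\varphi_\alpha(z)\equiv\E\left[\exp\left(-{z\over\gamma Z}\right)\right]={2z^{\alpha/2}K_\alpha(2\sqrt z)\over\Gamma(\alpha)},
\]
where $K_\alpha$ is the modified Bessel function \citep[Eq.~10.32.10]{NIST}. Its series \citep[Eqs.~10.25.2, 10.27.4 and 10.31.1]{NIST} give, as $z\to0$,
\[
\varphi_\alpha(z)-1=\begin{cases}
\Gamma(-\alpha)z^\alpha/\Gamma(\alpha)+o(|z|^\alpha),&\alpha<1,\\
z(\log z+2\gamma_{\rm E}-1)+O(|z|^{3/2}),&\alpha=1,\\
-z/(\alpha-1)+\Gamma(-\alpha)z^\alpha/\Gamma(\alpha)+o(|z|^\alpha),&1<\alpha<2,\\
-z+\frac12z^2\log^+(1/|z|)+O(|z|^2),&\alpha=2.
\end{cases}
\]
Since $|\varphi_\alpha|\leqslant1$, each remainder is bounded on the whole imaginary axis by a multiple of $|z|^\alpha$, or of $|z|^{3/2}$ if $\alpha=1$.

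Fix vectors $\bm t_j$, $j\in\mathcal H$, and put $y_j=\exp\{{\rm i}\bm t_j^\top\bm V_j/(b_{nj}Z_j)\}-1$. Condition on $\bm V_j$ and apply the expansions at $z=\zeta/b_{nj}$. By (A) and dominated convergence,
\begin{equation}\label{cf}
n\E[y_j]={\rm i}\,r_{nj}\bm t_j^\top\bm\mu_{nj}+\Lambda_j(\bm t_j)+o(1).
\end{equation}
For $\alpha_j=2$ we used that $\zeta^2\log^+(b_{nj}/|\zeta|)/\log n$ tends to $\zeta^2/2$ and is bounded by a multiple of $1+|\zeta|^2$. It follows from \eqref{cf} that $\E[y_j]=o(n^{-1/2})$ and $\E|y_j|^2=-2\,{\rm Re}\,\E[y_j]=O(1/n)$.

Next let $j<k$ belong to $\mathcal H$. Take $\eta=1$ if $\alpha_k>1$ and $\eta=3\alpha_k/4$ otherwise, so that $\E[Z_k^{-\eta}]<\infty$ and $b_{nk}^{-\eta}=o(n^{-1/2})$. The pair $(y_j,\bm V_k)$ is independent of $Z_k$, and $|e^{{\rm i}s}-1|\leqslant2|s|^\eta$. Hence, by the Cauchy--Schwarz inequality,
\[
\E|y_jy_k|\leqslant2b_{nk}^{-\eta}\,\E[Z_k^{-\eta}]\left(\E|y_j|^2\ \E|\bm t_k^\top\bm V_k|^{2\eta}\right)^{1/2}=o(1/n).
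\]
As $|y_j|\leqslant2$, expanding the product gives
\[
n\log\E\prod_{j\in\mathcal H}(1+y_j)=n\sum_{j\in\mathcal H}\E[y_j]+o(1).
\]
With \eqref{cf}, this shows that the joint characteristic function of the vectors $r_{nj}(\bm Q_j-\bm\mu_{nj})$ tends to the continuous function $\prod_j\exp\Lambda_j(\bm t_j)$.

Finally, ${\rm Re}\,\Lambda_j(\bm t)$ is a negative constant times $\E|\bm t^\top\bm V_j|^{\alpha_j}$. This expectation is positive for $\bm t\in\mathcal L_j\setminus\{\bm 0\}$, because $\bm v_j$ is continuous and $X_{j-1}$ has a positive density. So $\exp\Lambda_j$ is integrable on $\mathcal L_j$, and it equals $1$ on $\mathcal L_j^\perp$. L\'evy's continuity theorem and Fourier inversion now give the following lemma.

\begin{lemma}\label{lem1}
Jointly in $j\in\mathcal H$, we have $r_{nj}(\bm Q_j-\bm\mu_{nj})\toD\bm S_j$, where the $\bm S_j$ are independent $\alpha_j$-stable vectors with characteristic functions $\exp\Lambda_j$. The vector $\bm S_j$ takes values in $\mathcal L_j$ and has a density there. If $\alpha_j=2$, then $\bm S_j\sim N_p(\bm 0,\gamma^2\E[\bm V_j\bm V_j^\top]/2)$.
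\end{lemma}

Define scales $d_{nj}$ and limiting columns $\bm C_j$ by
\begin{equation}\label{defC}
(d_{nj},\bm C_j)\equiv\begin{cases}
(1,\ \E[\bm W_j]-\tau\bm e_p),&j=1\text{ or }\alpha_j>1,\\
(\log n,\ \gamma\E[\bm V_j]),&j\geqslant2,\ \alpha_j=1,\\
(n^{1/\alpha_j-1},\ \bm S_j),&j\geqslant2,\ \alpha_j<1.
\end{cases}
\end{equation}
Let $\bm\Delta_n={\rm diag}(d_{n1},\ldots,d_{np})$ and $\bm C=(\bm C_1,\ldots,\bm C_p)$. By \eqref{split}, the law of large numbers and Lemma \ref{lem1},
\begin{equation}\label{convC}
\hC\bm\Delta_n^{-1}\toD\bm C.
\end{equation}
The matrix $\bm C$ is deterministic if $\kappa\geqslant1$. If $\kappa<1$, its determinant is a polynomial in independent vectors having densities on the spaces $\mathcal L_j$, so it vanishes with probability $0$ or $1$. We call $\bm\theta$ \emph{regular} if $\det\bm C\ne0$ almost surely, and \emph{singular} otherwise.

\subsection{Obtaining the population equations}

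Suppose that $\kappa\geqslant1$. The vector
\[
\bm T\equiv\bm B+\sum_{j:\,\alpha_j\ne1}(\alpha_j-1)\bm W_j-\gamma a_p(X_p)\bm e_p
\]
is integrable by (A) and \eqref{split}. Viewed as functions of $\bm x$, its coordinates satisfy
\[
T_kf={\partial\over\partial x_k}\{a_k(x_k)f\}.
\]
Integrate over $x_k\in(x_{k-1},x_{k+1})$, where $x_{p+1}=\infty$. For almost every value of the other coordinates, the derivative exists everywhere and is integrable. So $a_kf$ has finite limits at both endpoints, and the integral is their difference.

The limit as $x_1\downarrow0$ is zero because $a_1f/x_1$ is integrable. The limit as $x_p\uparrow\infty$ is zero because $a_pf$ is integrable. At every other endpoint an increment $x_j-x_{j-1}$ with $j\geqslant2$ tends to zero. There $a_k$ is continuous, and the density of $Z_j$ tends to $0$ if $\alpha_j>1$ and to $\gamma$ if $\alpha_j=1$. An index $j\geqslant2$ with $\alpha_j=1$ therefore contributes $-\gamma\E[a_j(X_{j-1})]$ to $\E[T_j]$ and $\gamma\E[a_{j-1}(X_{j-1})]$ to $\E[T_{j-1}]$. That is,
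\[
\E[\bm T]=-\gamma\sum_{j\geqslant2:\,\alpha_j=1}\E[\bm V_j].
\]
Substituting $\gamma\E[a_p(X_p)]=p\tau+\tau\sum_j(\alpha_j-1)$ turns this into \eqref{pop} below. If $\kappa>1$, the same integration applied to $\phi(x_j)a_k(x_k)f$ has no boundary terms and gives the first identity in \eqref{stein}. Taking $a_k(x)=x$ for every $k$ and summing over $k$ gives the second. We have proved the following lemma.

\begin{lemma}\label{lem2}
If $\kappa\geqslant1$, then
\begin{equation}\label{pop}
\bm c+\bm C\bm u^*=\bm 0,\qquad\text{where}\quad
u_j^*\equiv\begin{cases}1,&j\geqslant2,\ \alpha_j=1,\\ \alpha_j-1,&\text{otherwise}.\end{cases}
\end{equation}
If $\kappa>1$, then $\E[\bm T]=\bm 0$ and, for every smooth $\phi$ with compact support in $(0,\infty)$,
\begin{equation}\label{stein}
\E[T_k\phi(X_j)]=-\delta_{jk}\E[a_j(X_j)\phi'(X_j)],\qquad
\E[(\sigma-\gamma X_p)\phi(X_j)]=-\E[X_j\phi'(X_j)].
\end{equation}
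\end{lemma}

\section{Large sample properties}\label{sec4}

From now on $J\equiv\{j\geqslant2:\alpha_j=\kappa\}$ and $\bm\Psi_n\equiv\hc+\hC(\bm\alpha-\bm 1)$. Whenever $\hth$ is defined, \eqref{lik} and \eqref{sys} give
\begin{equation}\label{err}
\hC(\hal-\bm\alpha)=-\bm\Psi_n,\qquad
\widehat\gamma-\gamma={\bm 1^\top(\hal-\bm\alpha)-(\gamma\overline X_p-\sigma)\over\overline X_p}.
\end{equation}

\subsection{Shapes above one}

Let $\kappa>1$, and put $\bm T^*\equiv\bm T+\tau(\gamma X_p-\sigma)\bm e_p$. This vector has mean zero by Lemma \ref{lem2}. From the definitions,
\begin{equation}\label{Psi}
\bm\Psi_n=\overline{\bm T}+\widehat\tau(\gamma\overline X_p-\sigma)\bm e_p=\overline{\bm T^*}+O_\Prob(1/n).
\end{equation}
By the strong law, $\bm\Psi_n\to\bm 0$ and $\hC\to\bm C$ almost surely.

Suppose first that $\bm\theta$ is regular. Then \eqref{err} gives strong consistency. If $\kappa>2$, the central limit theorem applies to $(\bm T^*,X_p)$. If $\kappa\leqslant2$, let $r_n$ be the common value of $r_{nj}$, $j\in J$. We have $r_n=o(\sqrt n)$, and $r_n=o(r_{nj})$ for $j\in\mathcal H\setminus J$. Also $\bm T^*-\sum_{j\in\mathcal H}(\alpha_j-1)\bm V_j/Z_j$ is square integrable. Hence Lemma \ref{lem1} yields
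\[
r_n\bm\Psi_n\toD(\kappa-1)\sum_{j\in J}\bm S_j.
\]
In both cases \eqref{err} and Slutsky's theorem give the limit law of $\hth$.

Suppose now that $\bm\theta$ is singular, and choose $\bm w\ne\bm 0$ with $\bm w^\top\bm C=\bm 0$. We first dispose of the case in which $\bm w^\top\bm T^*=0$ almost surely. Then \eqref{stein} gives
\[
\E\big[\{w_ja_j(X_j)-\tau w_pX_j\}\phi'(X_j)\big]=0
\]
for all $j$ and $\phi$. So the product of $w_ja_j(x)-\tau w_px$ and the density of $X_j$ is constant on $(0,\infty)$. The variable $a_j(X_j)$ is integrable: for $j=p$ by (A), and for $j<p$ because $-a_j(X_j)/Z_{j+1}$ is a coordinate of $\bm W_{j+1}$ and its two factors are independent. The constant is therefore zero, and $w_ja_j(x)=\tau w_px$ for all $j$ and $x$. It follows that $\bm w^\top\bm W_j=\tau w_p=\widehat\tau w_p$ for every $j$. Thus $\bm w^\top\hC=\bm 0$, and $\hth$ is never defined.

In the remaining case let $\mathcal H_w=\{j\in\mathcal H:\bm w\notin\mathcal L_j^\perp\}$. For $j\notin\mathcal H_w$, the variable $\bm w^\top\bm W_j$ is square integrable. If $\mathcal H_w$ is empty, put $\rho_n=\sqrt n$. Otherwise put $\rho_n=r_{nj}$, where $j$ minimizes $\alpha_j$ over $\mathcal H_w$. By \eqref{Psi}, the central limit theorem and Lemma \ref{lem1}, the variable $\rho_n\bm w^\top\bm\Psi_n$ converges to a law without atoms, while
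\[
\rho_n\bm w^\top\hC=\rho_n\bm w^\top(\hC-\bm C)=O_\Prob(1).
\]
On the event $\|\hth-\bm\theta\|\leqslant\varepsilon$, \eqref{err} forces $|\rho_n\bm w^\top\bm\Psi_n|\leqslant\varepsilon\|\rho_n\bm w^\top\hC\|$. The upper limit of the probability of this event therefore tends to zero with $\varepsilon$.

Let $\bm G$ be the $(p+1)\times p$ matrix obtained by appending the row $(\gamma/\sigma)\bm 1^\top$ to the identity matrix. The arguments above prove the following theorem.

\begin{theorem}[Normal and stable limits]\label{th1}
Let (A) hold and $\kappa>1$. If $\bm\theta$ is regular, then $\hth\to\bm\theta$ almost surely, and the following statements hold.
\begin{enumerate}
\item[(i)] If $\kappa>2$, then $\sqrt n(\hth-\bm\theta)\toD N_{p+1}(\bm 0,\bm\Sigma)$, where $\bm\Sigma$ is the covariance matrix of
\[
\bm G\bm C^{-1}\bm T^*+(0,\ldots,0,\gamma^2X_p/\sigma)^\top.
\]
\item[(ii)] If $1<\kappa\leqslant2$, then
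\[
r_n(\hth-\bm\theta)\toD-(\kappa-1)\bm G\bm C^{-1}\sum_{j\in J}\bm S_j,
\qquad
r_n=\begin{cases}n^{1-1/\kappa},&\kappa<2,\\ \sqrt{n/\log n},&\kappa=2.\end{cases}
\]
The limit has no atoms. It is normal if $\kappa=2$ and $\kappa$-stable otherwise.
\end{enumerate}
If $\bm\theta$ is singular, then $\hth$ is inconsistent, and
\[
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\Prob(\|\hth-\bm\theta\|\leqslant\varepsilon)=0.
\]
\end{theorem}

\subsection{Smallest shape equal to one}

Let $\kappa=1$ and let $\bm\theta$ be regular. The estimating equations are now biased, since $\E[\bm T]=-\sum_{j\in J}\bm C_j\ne\bm 0$. However, the columns $\hC_j$, $j\in J$, diverge, so a vanishing error in $\widehat\alpha_j$ absorbs the bias. To see this, put $\bm u=\bm\Delta_n(\hal-\bm 1)$. Subtracting \eqref{pop} from \eqref{sys} gives
\begin{equation}\label{one}
\hC\bm\Delta_n^{-1}(\bm u-\bm u^*)\log n
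=-\Big\{\hc-\bm c+\sum_{j\notin J}(\alpha_j-1)(\hC_j-\bm C_j)\Big\}\log n-\sum_{j\in J}(\hC_j-\bm C_j\log n).
\end{equation}
By (A) and Lemma \ref{lem1}, the term in braces is $O_\Prob(n^{-\delta})$ for some $\delta>0$. By \eqref{split} and the same lemma, jointly in $j\in J$,
\begin{equation}\label{Sstar}
\hC_j-\bm C_j\log n\toD\bm S_j^*\equiv\bm S_j+\E[R_j]\bm e_j-\tau\bm e_p.
\end{equation}
Relations \eqref{convC}, \eqref{one} and \eqref{Sstar} give the limit of $(\bm u-\bm u^*)\log n$, and \eqref{err} then gives that of $\widehat\gamma$. The result is as follows.

\begin{theorem}[Consistency at a logarithmic rate]\label{th2}
Let (A) hold, let $\kappa=1$ and let $\bm\theta$ be regular. Then $\hth\toP\bm\theta$. Moreover, with $\bm U=-\bm C^{-1}\sum_{j\in J}\bm S_j^*$, we have jointly
\begin{align*}
(\widehat\alpha_j-\alpha_j)\log n&\toD U_j,\quad j\notin J,\\
\Big(\widehat\alpha_j-1-{1\over\log n}\Big)\log^2n&\toD U_j,\quad j\in J,\\
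(\widehat\gamma-\gamma)\log n&\toD{\gamma\over\sigma}\Big(|J|+\sum_{j\notin J}U_j\Big).
\end{align*}
\end{theorem}

\subsection{Smallest shape below one}

Let $\kappa<1$, $k=\max J$ and $0<\varepsilon<1-\kappa$. Divide the $k$th row of \eqref{sys} by $d_{nk}=n^{1/\kappa-1}$. The diagonal entry $\widehat C_{kk}/d_{nk}$ converges in law to $\bm e_k^\top\bm S_k$, which has no atoms because $a_k$ is not identically zero.

If $k<p$, the only other nonzero entry of this row of $\hC$ lies in column $k+1$. It is $O_\Prob(d_{n,k+1})=o_\Prob(d_{nk})$, since $\alpha_{k+1}>\kappa$. If $k=p$, the other entries equal $-\widehat\tau=O_\Prob(1)$. Also $\hc=O_\Prob(1)$. So, on the event $\|\hth-\bm\theta\|\leqslant\varepsilon$,
\[
(1-\kappa-\varepsilon)\,|\widehat C_{kk}|/d_{nk}\leqslant o_\Prob(1),
\]
and the probability of this event tends to zero. At a regular point, \eqref{sys}, \eqref{convC} and the continuous mapping theorem also identify the limit. This proves the next theorem.

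\begin{theorem}[Inconsistency]\label{th3}
Let (A) hold and $\kappa<1$. Then $\Prob(\|\hth-\bm\theta\|\leqslant\varepsilon)\to0$ for every $\varepsilon<1-\kappa$. If $\bm\theta$ is regular, then
\[
\bm\Delta_n(\hal-\bm 1)\toD-\bm C^{-1}\bm c,
\]
where $\bm C$ is the random matrix given by \eqref{defC}. In that case $\widehat\alpha_j\toP1$ for every $j\geqslant2$ with $\alpha_j\leqslant1$.
\end{theorem}

\section{Strong consistency at the threshold}\label{sec5}

Throughout this section $\kappa=1$ and $\bm\theta$ is regular. We show that $\hth$ is strongly consistent exactly when the following condition holds.

\begin{itemize}
\item[(P)] For every $j\in J$, the functions $a_{j-1}$ and $a_j$ are proportional and $1\notin D_j$.
\end{itemize}

\paragraph{Sufficiency.}
Under (P), the vectors $\bm v_j(x)$ lie on one open half-line, which also contains $\bm C_j=\gamma\E[\bm V_j]$. So $\bm v_j(x)=h_j(x)\bm C_j$ with $h_j>0$, for $j\in J$. The variable $Y_j=h_j(X_{j-1})/Z_j$ is positive with infinite mean. Hence $\overline Y_j\to\infty$ and, by \eqref{split}, $\hC_j/\overline Y_j\to\bm C_j$ almost surely. Replace $d_{nj}$ by $\overline Y_j$ for $j\in J$. Then \eqref{convC} holds almost surely, and \eqref{sys} and \eqref{pop} give $\bm\Delta_n(\hal-\bm 1)\to\bm u^*$ almost surely. This implies $\hth\to\bm\theta$.

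\paragraph{Necessity.}
By the Hewitt--Savage law, the event $\{\hth\to\bm\theta\}$ has probability $0$ or $1$. Suppose that it has probability $1$. Then \eqref{sys}, \eqref{split}, \eqref{pop} and the strong law give
\begin{equation}\label{need}
\sum_{j\in J}(\widehat\alpha_j-1)\bm Q_j\longrightarrow\bm C_J\equiv\sum_{j\in J}\bm C_j\quad\text{almost surely.}
\end{equation}
We use the following form of the Feller--Chung lemma.

\begin{itemize}
\item[(F)] Let the event $E_n$ depend only on the $n$th observation, and the event $F_n$ only on the earlier ones. If $\sum_n\Prob(E_n)=\infty$ and $\Prob(F_n)\to1$, then almost surely $E_n\cap F_n$ occurs infinitely often.
\end{itemize}

Indeed, splitting according to the last $n\in[N,N']$ at which $E_n$ occurs gives
\[
\Prob\Big(\bigcup_{n=N}^{N'}E_n\cap F_n\Big)\geqslant\inf_{n\geqslant N}\Prob(F_n)\ \Prob\Big(\bigcup_{n=N}^{N'}E_n\Big).
\]
Let $N'\to\infty$, use the second Borel--Cantelli lemma, and then let $N\to\infty$.

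\medskip\noindent
\emph{Step 1: each $\mathcal L_j$, $j\in J$, is contained in $\mathcal C\equiv{\rm span}\{\bm C_k:k\in J\}$.}
Suppose that $\bm v=\bm v_j(x)\notin\mathcal C$ for some $j\in J$ and $x>0$. Put $\bm C_k'=\bm C_k+\delta_{jk}\bm v$, $k\in J$. These vectors are linearly independent, and $\bm C_J$ is not in their span. By continuity there is $\delta>0$ such that $\bm C_J$ is at distance at least $\delta$ from the span of any vectors $\bm C_k''$ with $\max_{k\in J}\|\bm C_k''-\bm C_k'\|\leqslant\delta$.

Let $E_n$ be the event that the $n$th observation satisfies
\[
\left\|{\bm V_k\over Z_k\,n\log n}-\delta_{jk}\bm v\right\|\leqslant{\delta\over2}\quad\text{for all }k\in J.
\]
Confine the $Z_k$, $k\ne j$, to fixed compact subintervals of $(0,\infty)$ that keep $X_{j-1}$ close enough to $x$, and require $Z_j\,n\log n\in[1,1+\eta]$ for a small fixed $\eta>0$. For large $n$ these conditions imply $E_n$. Since $Z_j$ is exponential, $\Prob(E_n)$ is at least a positive constant times $1/(n\log n)$, and $\sum_n\Prob(E_n)=\infty$.

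Let $F_n$ be the event that, for each $k\in J$, the sum of $\bm V_k/Z_k$ over the first $n-1$ observations, divided by $n\log n$, is within $\delta/2$ of $\bm C_k$. Lemma \ref{lem1} gives $\Prob(F_n)\to1$. By (F), almost surely $\max_{k\in J}\|\bm Q_k/\log n-\bm C_k'\|\leqslant\delta$ infinitely often. This contradicts \eqref{need}.

\medskip\noindent
\emph{Step 2: each $\mathcal L_j$, $j\in J$, is a line.}
Otherwise some $\mathcal L_j$ contains $\bm e_{j-1}$ and $\bm e_j$. For $k\in J$ with $k>j$, choose a vector of $\mathcal L_k$ with nonzero $k$th coordinate. For $k\in J$ with $k<j$, choose one with nonzero $(k-1)$th coordinate. Together with $\bm e_{j-1}$ and $\bm e_j$, these vectors form a triangular system. So $\mathcal C$ contains $|J|+1$ independent vectors, which is impossible.

Thus $a_{j-1}$ and $a_j$ are proportional for $j\in J$, and $\bm v_j(x)=h_j(x)\bm C_j$ with $\gamma\E[h_j(X_{j-1})]=1$. With $Y_j=h_j(X_{j-1})/Z_j$, we have $\bm Q_j=\overline Y_j\bm C_j$. As the $\bm C_j$ are linearly independent, \eqref{need} gives $(\widehat\alpha_j-1)\overline Y_j\to1$. Therefore
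\begin{equation}\label{escape}
|\overline Y_j|\longrightarrow\infty\quad\text{almost surely},\quad j\in J.
\end{equation}

\medskip\noindent
\emph{Step 3: $1\notin D_j$ for $j\in J$.}
Suppose that $1\in D_j$, so that $h_j$ changes sign. We show that the random walk $\Sigma_n\equiv n\overline Y_j$ jumps far below zero and then passes near zero as it climbs back. Write $Y=Y_j$. As $t\to\infty$,
\[
t\,\Prob(\pm Y>t)=t\,\E\big[1-\exp\{-\gamma h_j^\pm(X_{j-1})/t\}\big]\longrightarrow c_\pm\equiv\gamma\E[h_j^\pm(X_{j-1})],
\]
where $c_->0$ and $c_+-c_-=1$. Integrating the tails gives
\begin{equation}\label{trunc}
\E[Y;|Y|\leqslant t]\sim\log t,\qquad \E[Y^2;|Y|\leqslant t]=O(t).
\end{equation}
By Lemma \ref{lem1}, $\Sigma_n/(n\log n)\toP1$. Apply (F) with $F_n=\{\Sigma_{n-1}\leqslant2n\log n\}$ and $E_n=\{\Sigma_n-\Sigma_{n-1}\leqslant-3n\log n\}$. It shows that, for every $N\geqslant2$, the stopping time
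\[
\nu=\min\{n\geqslant N:\Sigma_n\leqslant-n\log n\}
\]
is almost surely finite.

Condition on the observations up to time $\nu$. Put $y=-\Sigma_\nu\geqslant N\log N$, $m=\lfloor2y/\log y\rfloor$ and $M=8(c_++c_-)$. The process $\Sigma_k'=\Sigma_{\nu+k}-\Sigma_\nu$ is an independent copy of the walk. As $y\to\infty$, we have $m\log m\sim2y$ and $m\Prob(|Y|>Mm)\to1/8$. By \eqref{trunc}, a step truncated at $Mm$ has mean $(1+o(1))\log m$, and the sum of $m$ such steps has variance $O(m^2)=o(y^2)$. Kolmogorov's maximal inequality shows that, for all large $y$, with probability at least $1/2$,
\[
|\Sigma_k'-\Sigma_{k-1}'|\leqslant Mm
\quad\text{and}\quad
|\Sigma_k'-k\log m|\leqslant y/2
\quad\text{for all }1\leqslant k\leqslant m.
\]
On this event, for large $y$, we have $\Sigma_k'<y$ for $k\leqslant m/5$, and $\Sigma_m'>y$. The first $k$ with $\Sigma_k'\geqslant y$ thus lies in $(m/5,m]$, and
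\[
0\leqslant\Sigma_{\nu+k}\leqslant Mm\leqslant5M(\nu+k).
\]
Hence, for every large $N$, the probability that $|\Sigma_n|\leqslant5Mn$ for some $n\geqslant N$ is at least $1/2$. This contradicts \eqref{escape}.

Steps 2 and 3 give (P), and the following theorem is proved.

\begin{theorem}[Criterion for strong consistency]\label{th4}
Let (A) hold, let $\kappa=1$ and let $\bm\theta$ be regular. Then $\Prob(\hth\to\bm\theta)$ equals $1$ if (P) holds, and $0$ otherwise.
\end{theorem}

\begin{remark}
Both cases occur. Condition (P) fails for $g_j(u)=u$ and for $g_j(u)=\exp(ru)-1$. It holds for $p=2$ and $g_1(u)=g_2(u)=-1/\log\log u$ on $(1,e)$, where $a_j(x)=x^2$. In that example, $\det\bm C=-2\E[X_1^2]\ne0$ whenever $\alpha_2=1$.
\end{remark}

Theorems \ref{th1}, \ref{th2}, \ref{th3} and \ref{th4} together give the exact range of validity of Theorem 4.1 of \cite{VS1} at regular points, in every dimension.

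\begin{corollary}[Exact thresholds]
Let (A) hold and let $\bm\theta$ be regular. Then:
\begin{enumerate}
\item[(i)] $\hth$ is consistent in probability if and only if $\kappa\geqslant1$;
\item[(ii)] $\hth$ is strongly consistent if and only if either $\kappa>1$, or $\kappa=1$ and (P) holds;
\item[(iii)] $\sqrt n(\hth-\bm\theta)$ is asymptotically normal if and only if $\kappa>2$, and otherwise its norm tends to infinity in probability.
\end{enumerate}
\end{corollary}

\section{Application to existing estimators}\label{sec6}

\subsection{The estimators of Zhao, Jang and Kim}

Take $p=2$, $(\alpha_1,\alpha_2)=(\alpha,\beta)$ and $a_1(x)=a_2(x)=x\log x$. Let $\psi$ be the digamma function and $\ell\equiv\E[\log X_1]=\psi(\alpha)-\log\gamma$. Then
\[
\tau=\psi(\sigma+1)-\log\gamma>\ell,\qquad
\gamma\E[X_1\log X_1]=\alpha\ell+1,\qquad
\E[\log X_2]=\tau-1/\sigma,
\]
and $\bm C_1=(\ell,-\tau)^\top$. The line $\mathcal L_2$ is spanned by $(-1,1)^\top$, so $\bm S_2=S\,(-1,1)^\top$ for $\beta\leqslant2$, where $S$ has a density. For $\beta\geqslant1$, the quantity $(\sigma-1)\ell+\sigma\tau$ vanishes exactly when $\gamma$ equals
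\[
\gamma^*\equiv\exp\left\{{(\sigma-1)\psi(\alpha)+\sigma\psi(\sigma+1)\over2\sigma-1}\right\}.
\]

Let $\beta>1$. The ratio $X_2/Z_2$ is independent of $X_2$ and has mean $(\sigma-1)/(\beta-1)$. Hence
\[
(\beta-1)\bm C_2=\left(-\alpha\ell-1,\ \alpha\tau-{\sigma-1\over\sigma}\right)^\top,
\qquad
\det\bm C=-{(\sigma-1)\ell+\sigma\tau\over\sigma(\beta-1)}.
\]
So $\bm\theta$ is regular if and only if $\gamma\ne\gamma^*$.

Let $\beta=1$. Then $\bm C_2=(\alpha\ell+1)(-1,1)^\top$ and $\det\bm C=(\alpha\ell+1)(\ell-\tau)$. Also $(\sigma-1)\ell+\sigma\tau=(2+1/\alpha)(\alpha\ell+1)$, so regularity again means $\gamma\ne\gamma^*$. At $\gamma=\gamma^*$ we have $\bm C_2=\bm 0$, and \eqref{pop} gives
\[
\bm\Psi_n=\hc+(\alpha-1)\hC_1=O_\Prob(n^{-1/2}).
\]
Relation \eqref{Sstar} does not need regularity, and it gives $\hC\toD(\bm C_1,\bm S_2^*)$. The determinant of this matrix is $(\ell-\tau)S$ plus a constant, so it is almost surely nonzero. By \eqref{err}, $\hth-\bm\theta=O_\Prob(n^{-1/2})$.

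Let $\beta<1$. Then $\det\bm C=(\ell-\tau)S$, so $\bm\theta$ is regular. Adding the two rows of $\bm c+\bm C\bm u=\bm 0$ eliminates $S$. Since $\bm 1^\top\bm c=2-1/\sigma+\ell-\tau$, we get $1+u_1=(2-1/\sigma)/(\tau-\ell)$. The theorems above now yield the following corollary.

\begin{corollary}
The estimators of \cite{Zhao2022} are consistent in probability if and only if either $\beta=1$, or $\beta>1$ and $\gamma\ne\gamma^*$. If $\beta=1$ and $\gamma\ne\gamma^*$, then $(\widehat\beta-1)\log n\toP1$ and $\hth$ is not strongly consistent. If $\beta=1$ and $\gamma=\gamma^*$, then $\hth$ is $\sqrt n$-consistent. If $\beta<1$, then
\[
(\widehat\alpha,\widehat\beta,\widehat\gamma)\toP\left(\alpha^*,1,{\gamma(\alpha^*+1)\over\sigma}\right),
\qquad
\alpha^*={2-1/\sigma\over\psi(\sigma+1)-\psi(\alpha)}.
\]
\end{corollary}

\begin{remark}
For $\beta>2$ and $\gamma=\gamma^*$ the covariance matrix required by \cite{VS1} exists, but the estimators are inconsistent. A nonsingularity condition, such as the one added in \cite{VS2}, therefore cannot be omitted. Note that any $\gamma$ can be turned into $\gamma^*$ by changing the unit of measurement.
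\end{remark}

\subsection{Transformations selected from a grid}

\cite{VS1} select their transformations from a finite grid by maximizing the likelihood. More generally, fix finitely many choices of $(g_1,\ldots,g_p)$ satisfying (A). Let $\widetilde{\bm\theta}$ be one of the resulting estimators, picked by any data-dependent rule. The probability that $\widetilde{\bm\theta}$ lies in a given set is at most the sum of the corresponding probabilities for the candidates. Theorems \ref{th1}--\ref{th3} therefore give the following corollary.

\begin{corollary}
If $\kappa<1$, then $\widetilde{\bm\theta}$ is inconsistent. If $\kappa=1$ and $\bm\theta$ is regular for every candidate, then $(\widetilde\alpha_j-1)\log n\toP1$ for $j\in J$. If $1<\kappa\leqslant2$, then
\[
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\Prob\big(r_n\|\widetilde{\bm\theta}-\bm\theta\|\leqslant\varepsilon\big)=0.
\]
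\end{corollary}

\begin{remark}
The model is a regular exponential family, so the ML estimator has rate $\sqrt n$ at every $\bm\theta$. For $\beta=1.5$ and $n\leqslant100$, \cite{VS1} report close agreement between ML and the selected estimator of the class studied here. With a fixed grid this cannot continue as $n$ grows, because the rate of the selected estimator is at most $n^{1/3}$.
\end{remark}

\section{Conclusion}\label{sec7}

We have extended the large sample theory of the transformed-likelihood estimators to all positive shapes, in every dimension. At regular points, consistency holds exactly for $\kappa\geqslant1$, asymptotic normality at rate $\sqrt n$ holds exactly for $\kappa>2$, and the limit law is explicit for every $\kappa$. At $\kappa=1$ the estimators are consistent although their estimating equations are biased, and condition (P) decides whether the convergence is almost sure. We have not derived limit laws at singular points, and consistency at singular points with $\kappa=1$ remains open for general transformations.

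\end{document}
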